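# A Short Construction of Low Rank Solutions for Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L$ be a subspace of the real symmetric or complex Hermitian matrices of order $n$ that contains a nonzero positive semidefinite matrix. Suppose that $1\le p\le n-2$, and that the codimension of $\mathcal L$ is smaller than the dimension of the corresponding matrix space of order $p+1$. Ai, Huang, and Zhang proved that one can compute a positive semidefinite matrix of unit norm and rank at most $p$ within distance $\epsilon$ of $\mathcal L$. With exact arithmetic and spectral decompositions, the time is polynomial in $n$ and $\log(1/\epsilon)$. We give a simpler proof of this theorem. It retains their bisection, but reads both starting points from one matrix pencil and controls the errors by one elementary lemma. No exactly feasible initial matrix is needed.

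*Key words:* rank reduction; linear matrix inequality; matrix pencil

*MSC subject classification:* Primary: 90C22; secondary: 15A22, 15A60

## 1. Introduction.

Many problems in quadratic optimization and distance geometry ask for a positive semidefinite matrix of small rank that satisfies given linear equations. Without the rank condition such a problem is a system of linear matrix inequalities (LMI). It is therefore useful to know how far the rank of an LMI solution can be lowered, and at what cost. See Lemon, So, and Ye [9] for a survey.

The basic rank bound is due to Barvinok [3] and Pataki [10]; see Huang and Zhang [8] for the complex case. It comes from a simple step. One takes a direction that preserves the equations and is supported on the range of the current solution, and follows it until the rank drops. In one borderline case this step gets stuck although a solution of smaller rank exists. That fact goes back to Bohnenblust [6], and related forms were proved by Friedland and Loewy [7], Au-Yeung and Poon [2], and Poon [11]. Barvinok [4] gave a topological existence proof and asked for an efficient construction. Ai, Huang, and Zhang [1] supplied one. To our knowledge, theirs is the only published proof of the polynomial-time statement for general rank.

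The purpose of this paper is to prove the main theorem of [1] more simply. The idea is to work with slightly infeasible matrices from the outset. We can then perturb the current solution so that its rank is exactly $p+2$. The usual rank reduction step uses the first eigenvalue of a matrix pencil. At rank $p+2$, the *second* eigenvalue of the same pencil supplies the other starting point for a bisection, which in [1] requires a separate construction. The last step is one more rank reduction, so a single lemma serves the whole proof.

Several ingredients are borrowed. The rank reduction step is that of [3, 10]. Bisection over a moving subspace of dimension $p+1$ is from [1], as is the combination of the two final matrices with a sign chosen to prevent cancellation. The device of turning one eigenvector toward the next appears, to our recollection, in the existence proof of [7].

In §2 we prove the theorem and deduce its affine version. In §3 we derive constructive forms of two related results.

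## 2. A rank reduction procedure based on matrix pencils.

We follow the notation of [1]. Let $\mathcal F$ be $\mathbb R$ or $\mathbb C$. Let $\mathcal{SF}^n$ be the real vector space of self-adjoint matrices of order $n$ over $\mathcal F$, and $\mathcal{SF}^n_+$ its positive semidefinite cone. The dimension of $\mathcal{SF}^n$ is

$$d_{\mathcal F}(n)=\begin{cases}n(n+1)/2,&\mathcal F=\mathbb R,\\ n^2,&\mathcal F=\mathbb C.\end{cases}$$

We write $X\cdot Y=\operatorname{tr}(XY)$ and $\|X\|_F=\sqrt{X\cdot X}$. For a subspace $V\subseteq\mathcal F^n$, let $\mathcal{SF}(V)$ consist of the matrices in $\mathcal{SF}^n$ whose range lies in $V$. This space has dimension $d_{\mathcal F}(\dim V)$.

As in [1], matrix subspaces are given by independent linear equations, and real arithmetic and spectral decompositions are performed exactly. All running times refer to this model. Throughout, $0<\epsilon<1$.

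**Theorem 2.1** (Theorem 2.3 in [1]). *Let $\mathcal L$ be a subspace of $\mathcal{SF}^n$ with $\mathcal L\cap\mathcal{SF}^n_+\ne\{0\}$. Assume $1\le p\le n-2$ and $\operatorname{codim}(\mathcal L)\le d_{\mathcal F}(p+1)-1$. Then a matrix $X$ with*

$$X\succeq0,\qquad \|X\|_F=1,\qquad \operatorname{rank}(X)\le p,\qquad \operatorname{dist}(X,\mathcal L)\le\epsilon$$

*can be computed in time polynomial in $n$ and $\log(1/\epsilon)$. Moreover, $\mathcal L$ contains a nonzero positive semidefinite matrix of rank at most $p$.*

We measure the infeasibility of a nonzero matrix by

$$e(X):=\operatorname{dist}(X,\mathcal L)/\|X\|_F .$$

Like [1], we begin by solving the LMI with no rank condition. The only outside result we need for this is the ellipsoid method [5, §5.2], in the following form. Let $K\subseteq\mathbb R^k$ be a closed convex set that lies in a given unit ball and contains a ball of radius $\rho$. Let $f$ be convex and 1-Lipschitz. Given a separation oracle for $K$ and values and subgradients of $f$, one can find $x\in K$ with $f(x)\le\min_K f+\eta$, where $0<\eta<1$. The number of oracle calls and operations is polynomial in $k$ and $\log(1/(\rho\eta))$.

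Apply this to $K=\{X\succeq0\mid\operatorname{tr}X=1\}$ in its affine hull, with $f=\operatorname{dist}(\cdot,\mathcal L)$, $\rho=1/n$, and $\eta=\delta/\sqrt n$. Since $\min_Kf=0$ and $\|X\|_F\ge1/\sqrt n$ on $K$, we obtain a nonzero $X\succeq0$ with $e(X)\le\delta$, for any prescribed $\delta\in(0,1)$.

The rest of the proof uses one operation three times.

**Lemma 2.1.** *Let $X=UU^{\mathrm H}$ and $Y=U\Delta U^{\mathrm H}$, where $U\in\mathcal F^{n\times r}$ has rank $r$ and $0\ne\Delta\in\mathcal{SF}^r$. Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $\Delta$, and put*

$$Z_j:=Y-\lambda_jX .$$

(a) *$Z_j$ has rank less than $r$, at most $j-1$ negative eigenvalues, and at most $r-j$ positive eigenvalues. In particular, $Z_1\succeq0$.*

(b) *If $\lambda_j\,(X\cdot Y)\le0$, then $Z_j\neq0$ and $e(Z_j)\le e(X)+e(Y)$.*

**Proof.** Part (a) follows from $Z_j=U(\Delta-\lambda_jI)U^{\mathrm H}$ and the law of inertia. In (b), the hypothesis gives $\|Z_j\|_F^2\ge\|Y\|_F^2+\|\lambda_jX\|_F^2>0$. Hence

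$$\operatorname{dist}(Z_j,\mathcal L)\le e(Y)\|Y\|_F+e(X)\|\lambda_jX\|_F\le\big(e(X)+e(Y)\big)\|Z_j\|_F.\qquad\square$$

The lemma applies to every nonzero $X\succeq0$ and every nonzero $Y\in\mathcal{SF}(\operatorname{range}X)$.

**Proof of Theorem 2.1.** Put $\delta=\epsilon/6$. By counting dimensions,

$$\dim\big(\mathcal L\cap\mathcal{SF}(V)\big)\ge\begin{cases}1,&\dim V=p+1,\\2,&\dim V\ge p+2.\end{cases}\tag{1}$$

*Step 1: Two matrices from one pencil.* Start with a nonzero $X\succeq0$ such that $e(X)\le\delta$. Whenever $\operatorname{rank}(X)\ge p+2$, by (1) we can choose

$$0\ne Y\in\mathcal L\cap\mathcal{SF}(\operatorname{range}X)\quad\text{with}\quad X\cdot Y=0.\tag{2}$$

While $\operatorname{rank}(X)>p+2$, choose such a $Y$ and replace $X$ by $Z_1$. By Lemma 2.1, the rank falls and $e(X)$ does not grow.

Since $n\ge p+2$, the range of $X$ now lies in a subspace $E$ of dimension exactly $p+2$. Add to $X$ the orthogonal projector onto $E$, scaled to have Frobenius norm $\delta\|X\|_F$. This does not decrease $\|X\|_F$, so the new $X$ has range $E$ and $e(X)\le2\delta$.

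Choose $Y$ by (2) once more, and keep both

$$P:=Z_1\qquad\text{and}\qquad N:=Z_2 .$$

By Lemma 2.1, with $r=p+2$ and $p\ge1$, these are nonzero matrices in $\mathcal{SF}(E)$ of rank at most $p+1$, and

$$P\succeq0,\qquad N\text{ has at most }p\text{ eigenvalues of each sign},\qquad e(P),\,e(N)\le2\delta.\tag{3}$$

*Step 2: Bisection.* Take unit vectors $v,w\in E$ with $Pv=0$ and $Nw=0$. After multiplying $w$ by a scalar of modulus one, we have $w=v\cos\theta+u\sin\theta$, where $0\le\theta\le\pi/2$ and $u\in E$ is a unit vector orthogonal to $v$. Let $R_t$ be the rotation through the angle $t$ from $v$ toward $u$ that fixes $\{v,u\}^\perp$. The subspaces

$$V_t:=R_t(E\cap v^\perp)$$

have dimension $p+1$. With $a=0$ and $b=\theta$, we have

$$0\ne P\in\mathcal{SF}(V_a),\qquad 0\ne N\in\mathcal{SF}(V_b).\tag{4}$$

Repeat the following update until $b-a\le\delta$.

> **Update.** Let $t=(a+b)/2$, and use (1) to choose $0\ne M\in\mathcal L\cap\mathcal{SF}(V_t)$. If one of $\pm M$ is positive semidefinite, call it $P$ and set $a:=t$. Otherwise set $N:=M$ and $b:=t$.

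An indefinite matrix of rank at most $p+1$ has at most $p$ eigenvalues of each sign. Thus the update preserves (3) and (4).

*Step 3: The last rank reduction.* Let $X:=R_{b-a}PR_{b-a}^{\mathrm H}$, a positive semidefinite matrix in $\mathcal{SF}(V_b)$. The operator norm of $R_{b-a}-I$ is at most $\delta$, so $\|X-P\|_F\le2\delta\|P\|_F$. As $\|X\|_F=\|P\|_F$, we get $e(X)\le4\delta$. If $\operatorname{rank}(X)\le p$, return $X/\|X\|_F$.

Otherwise $X$ has range $V_b$. Apply Lemma 2.1 with $r=p+1$ and $Y=\pm N$, choosing the sign so that $X\cdot Y\ge0$. By (3), $Y$ has at most $p$ positive eigenvalues, so $\lambda_1\le0$. Therefore

$$0\neq Z_1\succeq0,\qquad \operatorname{rank}(Z_1)\le p,\qquad e(Z_1)\le4\delta+2\delta=\epsilon,$$

and we return $Z_1/\|Z_1\|_F$.

The procedure applies Lemma 2.1 at most $n$ times and makes at most $\lceil\log_2(10/\epsilon)\rceil$ updates. Each of these needs only Gaussian elimination in at most $n^2$ unknowns and a bounded number of matrix products and spectral decompositions. This proves the time bound. Finally, the positive semidefinite matrices of unit norm and rank at most $p$ form a compact set. We have shown that its distance from $\mathcal L$ is zero, so it meets $\mathcal L$. $\square$

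We record what has been saved in comparison with [1].

(i) In [1] the rank is first lowered to $p+1$, and the indefinite starting point is then built in equations (2)–(10) of that paper. This takes a surjectivity argument, an inhomogeneous linear system, a separate degenerate case, a spectral shift, and a change of basis. Here that starting point is $Z_2$.

(ii) The error analysis in [1] uses norm bounds for a moving nonorthonormal frame, an expansion of each residual, and Hoffman's error bound. Here it consists of Lemma 2.1(b) and two triangle inequalities.

(iii) The argument in [1] starts from an exact element of $\mathcal L\cap\mathcal{SF}^n_+$. Here the approximate output of a convex solver suffices.

The following example shows that the bisection cannot be replaced by a finite exact computation with the same operations, even when an exact initial solution is supplied.

**Example 2.1.** Let $\mathcal F=\mathbb R$, $n=3$, $p=1$, and

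$$\mathcal L=\{X\mid X_{13}=X_{22},\ X_{33}=X_{11}+X_{12}\},\qquad X_0=\begin{bmatrix}2&0&1\\0&1&0\\1&0&2\end{bmatrix}.$$

Then $X_0\in\mathcal L$ is positive definite. The rank-one matrices in $\mathcal L$ are the nonzero multiples of $xx^{\mathrm T}$, where $x=(1,s,s^2)^{\mathrm T}$ and $s^4-s-1=0$. This quartic has exactly two real roots, and its Galois group over $\mathbb Q$ is $S_4$, as factorization modulo 2 and 7 shows.

Start from rational numbers, and allow arithmetic, real square roots, and symmetric spectral decompositions, with eigenvectors found by elimination and orthonormalization. Any finite computation then stays in a tower of Galois extensions inside $\mathbb R$. At each extension, the Galois group of the quartic is replaced by a normal subgroup. This subgroup contains complex conjugation, which is a transposition, so it is again $S_4$. The quartic stays irreducible, and $s=X_{12}/X_{11}$ is never obtained.

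We turn to the affine version, Theorem 2.4 in [1]. The proof there gives an error $O(\epsilon)$ with an implicit constant that depends on the affine space. We display this dependence in the running time. The reduction to a linear subspace is the one used in [1].

**Theorem 2.2.** *Let $\mathcal A\subseteq\mathcal{SF}^n$ be an affine subspace such that $\mathcal A\cap\mathcal{SF}^n_+$ is nonempty and bounded. Assume $1\le p\le n-2$ and $\operatorname{codim}(\mathcal A)\le d_{\mathcal F}(p+1)$. Then $\mathcal A\cap\mathcal{SF}^n_+$ contains a matrix of rank at most $p$. A matrix $X\succeq0$ with $\operatorname{rank}(X)\le p$ and $\operatorname{dist}(X,\mathcal A)\le\epsilon$ can be computed in time polynomial in $n$ and $\log(1/(\gamma\epsilon))$, where $\gamma\in(0,1]$ depends only on $\mathcal A$ and need not be known.*

**Proof.** If $0\in\mathcal A$, take $X=0$. Otherwise the linear span $\mathcal L$ of $\mathcal A$ satisfies the hypotheses of Theorem 2.1, and $\mathcal A=\{X\in\mathcal L\mid C\cdot X=1\}$ for some $C\in\mathcal L$.

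Fix $X_0\in\mathcal A\cap\mathcal{SF}^n_+$. Every nonzero $Z\in\mathcal L\cap\mathcal{SF}^n_+$ has $C\cdot Z>0$, since otherwise $Z-(C\cdot Z)X_0$ would be a nonzero recession direction of $\mathcal A\cap\mathcal{SF}^n_+$. Scaling an exact solution from Theorem 2.1 therefore proves the existence claim.

By compactness, there is $\gamma\in(0,1]$ such that $C\cdot Z\ge\gamma$ whenever $Z\succeq0$, $\|Z\|_F=1$, and $\operatorname{dist}(Z,\mathcal L)\le\gamma$. Apply Theorem 2.1 with tolerances $\eta=1/2,1/4,\dots$ until its output $Z$ satisfies $\eta\le\epsilon\,(C\cdot Z)$. This happens at the latest when $\eta\le\gamma\epsilon$. Put $X=Z/(C\cdot Z)$. Since $C\in\mathcal L$, the orthogonal projection of $X$ onto $\mathcal L$ lies in $\mathcal A$. Hence $\operatorname{dist}(X,\mathcal A)\le\eta/(C\cdot Z)\le\epsilon$. $\square$

## 3. Consequences and connections.

In the two applications below an initial matrix is at hand, so the ellipsoid method is not needed. The first is a constructive form of the convexity theorem of Au-Yeung and Poon [2] for joint numerical ranges.

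**Corollary 3.1.** *Let $1\le p\le n-2$ and $A_1,\dots,A_m\in\mathcal{SF}^n$, with $m\le d_{\mathcal F}(p+1)-1$. Given $X_0\succeq0$ of trace one, one can compute, in time polynomial in $n$ and $\log(1/\epsilon)$, a matrix $X\succeq0$ of trace one and rank at most $p$ such that*

$$|A_i\cdot X-A_i\cdot X_0|\le\epsilon\|A_i\|_F,\qquad i=1,\dots,m.$$

**Proof.** Let $b_i=A_i\cdot X_0$, so that $|b_i|\le\|A_i\|_F$. The subspace defined by the equations $(A_i-b_iI)\cdot X=0$ contains $X_0$. Apply Theorem 2.1 to it with tolerance $\eta=\epsilon/(1+\sqrt n)$. The output $Z$ has $\operatorname{tr}Z\ge1$. Thus $X=Z/\operatorname{tr}Z$ satisfies

$$|A_i\cdot X-b_i|\le\eta\,\|A_i-b_iI\|_F\le\epsilon\|A_i\|_F.\qquad\square$$

Because each value $A_i\cdot X_0$ is preserved up to the stated error, the corollary applies equally when some of the constraints are inequalities.

The second application is the constructive form of the theorem of Friedland and Loewy [7] on multiple eigenvalues; compare Theorem 3.6 in [1].

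**Corollary 3.2.** *Let $1\le p\le n-2$, and let $\mathcal L\subseteq\mathcal{SF}^n$ be a subspace with $\operatorname{codim}(\mathcal L)\le d_{\mathcal F}(p+1)$. In time polynomial in $n$ and $\log(1/\epsilon)$, one can compute a nonzero $X\in\mathcal{SF}^n$ with $\operatorname{dist}(X,\mathcal L)\le\epsilon\|X\|_F$ whose least eigenvalue has multiplicity at least $n-p$.*

**Proof.** If $I\in\mathcal L$, take $X=I$. Otherwise apply Theorem 2.1 to $\mathcal L+\mathbb RI$, starting from $I$, with tolerance $\epsilon/\sqrt n$. Write the orthogonal projection of the output $Z$ onto this subspace as $Y+\alpha I$ with $Y\in\mathcal L$, and put $X=Z-\alpha I$. The least eigenvalue of $X$ is $-\alpha$, with multiplicity at least $n-p$, and $\|X-Y\|_F\le\epsilon/\sqrt n$. Since $(\operatorname{tr}Z)^2\le p$, we also have

$$\|X\|_F^2=1-2\alpha\operatorname{tr}Z+n\alpha^2\ge1-\frac pn\ge\frac1n .$$

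Hence $X\ne0$ and $\operatorname{dist}(X,\mathcal L)\le\epsilon\|X\|_F$. $\square$

## References

[1] Ai, W., Y. Huang, S. Zhang. 2008. On the low rank solutions for linear matrix inequalities. *Math. Oper. Res.* **33** 965–975.

[2] Au-Yeung, Y.-H., Y. T. Poon. 1979. A remark on the convexity and positive definiteness concerning Hermitian matrices. *Southeast Asian Bull. Math.* **3** 85–92.

[3] Barvinok, A. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

[4] Barvinok, A. 2001. A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* **25** 23–31.

[5] Ben-Tal, A., A. Nemirovski. 2001. *Lectures on Modern Convex Optimization*. SIAM, Philadelphia.

[6] Bohnenblust, F. 1948. Joint positiveness of matrices. Unpublished manuscript, as cited in [1].

[7] Friedland, S., R. Loewy. 1976. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific J. Math.* **62** 389–399.

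[8] Huang, Y., S. Zhang. 2007. Complex matrix decomposition and quadratic programming. *Math. Oper. Res.* **32** 758–768.

[9] Lemon, A., A. M.-C. So, Y. Ye. 2016. Low-rank semidefinite programming: Theory and applications. *Found. Trends Optim.* **2** 1–156.

[10] Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

[11] Poon, Y. T. 1997. Generalized numerical ranges, joint positive definiteness and multiple eigenvalues. *Proc. Amer. Math. Soc.* **125** 1625–1634.
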